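\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Proc}{\mathit{Proc}}
\newcommand{\get}[1]{\mathtt{get}_{#1}}
\newcommand{\rel}[1]{\mathtt{rel}_{#1}}
\newcommand{\nop}{\mathit{nop}}
\newcommand{\es}{\emptyset}
\newcommand{\Owns}{\text{\sc Owns}}
\newcommand{\Inf}{\text{\sc Inf}}
\newcommand{\NP}{\text{\sc NP}}
\newcommand{\arch}{\mathbb{A}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\dom}{\preccurlyeq}
\newcommand{\on}{{\upharpoonright}}

\title{The decidable architectures for model-checking lock-sharing systems
against regular constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decidable architectures of LSS}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-state and pushdown processes that synchronise only through
locks, and the verification of their fair runs against boolean combinations of
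local regular constraints. An architecture says which locks each process may
use, which processes may be recursive, and which may lock without restriction.
The other processes have nested locks or, more generally, bounded lock chains.
We prove that verification is decidable on an architecture if and only if no two
unrestricted recursive processes are joined by three lock-disjoint paths of
unrestricted processes. When all processes count as unrestricted, the problem is
NP-complete if the groups of processes joined by three such paths have bounded
size and at most one recursive member each.
\end{abstract}

\section{Introduction}

Locks are meant to keep processes apart, but they can also carry information:
the order in which a process takes and releases them constrains what the others
can do. Two recursive processes that exchange arbitrarily long messages can test
whether two context-free languages intersect~\cite{Ram00}, and locks are enough
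for such an exchange~\cite{KIG05}. Work on exact verification has therefore
looked for restrictions that limit communication.

Most of these restrictions concern the order of operations. They include nested
locking~\cite{KIG05,KG06,MMW23}, bounded lock chains~\cite{Kah09}, and contextual
locking~\cite{BCMV13}, which ties locks to the call stack. Another one, due to
Gimbert, Mascle, Muscholl and Walukiewicz~\cite{GMMW25}, concerns access: in a
2LSS, each process uses two locks. Mascle~\cite{Mas22} showed that finite-state
2LSS and nested systems can be verified in \NP\ against boolean combinations of
local regular constraints. His method summarises each local run by a
\emph{pattern}, and he notes that it extends to pushdown processes and to bounded
lock chains.

These are sufficient conditions, and each is imposed on all processes at once.
They do not cover a program in which most threads are nested and a few use
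hand-over-hand locking on many locks. Nor do they tell us where undecidability
begins.

We settle this question at the level of \emph{architectures}. An architecture
gives the locks that each process may use, and says which processes may be
recursive and which are unrestricted. The others must have bounded lock chains.
Put two unrestricted processes in the same \emph{cluster} if they are joined by
three paths of unrestricted processes, no two of which use the same lock. Our
main result, Theorem~\ref{thm:main}, is the following.

\begin{quote}
The verification problem of~\cite{Mas22} is decidable on an architecture if and
only if no cluster contains two recursive processes.
\end{quote}

For instance, the problem is decidable for one arbitrary recursive process
running with any number of finite-state processes and nested recursive
processes. It is decidable for arbitrary recursive processes placed on a tree
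with two locks per edge, even if we add nested recursive processes that access
all the locks. It is undecidable for two recursive processes that share no lock
but are connected by three finite-state processes with two locks each. The proof
also classifies pairwise reachability, the problem of~\cite{KIG05,Kah09}: it is
undecidable exactly when the two processes are recursive, unrestricted, and share
at least three locks.

Clusters also delimit the method of patterns. Suppose that all processes count as
unrestricted. Then finitely many patterns per process determine which local runs
can be interleaved if and only if all clusters are singletons. Verification is
\NP-complete when clusters have bounded size and at most one recursive process
each. Every 2LSS has clusters of size one.

The main difficulty is the decidability proof. Clusters form a tree whose edges
are crossed by at most two locks. A nested process, however, may observe several
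clusters at once, and do so infinitely often. In its presence two locks can
transmit an arbitrarily large number, so finite patterns no longer suffice. We
first use a well-quasi-order to replace all processes with bounded chains by one
periodic observer. We then show that, between two steps of the observer, the use
of two locks is summarised by three numbers and finite data. Finally we make each
cluster periodic on its own and glue the results together. This reduces the
problem to Presburger arithmetic.

Architectures have been classified in this spirit for recursive processes with
queues~\cite{LMP08,HLMS12} and for synchronous distributed
synthesis~\cite{FS05}. We know of no such classification for locks. A threshold
between two and three locks appears in a different question, the compositional
encoding of rendez-vous by binary semaphores~\cite{SS21}. Our lower bound builds
on the lock-step rotation of two threads over three locks
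in~\cite[Example~2.3]{BCMV13}.

\paragraph{Overview}
Section~\ref{sec:def} defines systems and architectures.
Section~\ref{sec:compare} introduces a preorder on local runs and studies it over
two locks. In Section~\ref{sec:chains} we eliminate the processes with bounded
chains. The classification is proved in Section~\ref{sec:main}, and the results
on patterns and on \NP\ in Section~\ref{sec:small}.

\section{Definitions}\label{sec:def}

We use the model of~\cite{Mas22}, and allow processes to have a stack.

\begin{definition}[Lock-sharing system]
A \emph{lock-sharing system} (LSS) has a finite set $\Proc$ of processes and a
finite set $T$ of locks. Each process $p$ is a finite-state or pushdown
transition system over its own alphabet $\Sigma_p$. Every transition is labelled
by an action, and in a given configuration the action determines the transition.
Each action performs one operation: $\get{t}$ or $\rel{t}$ with $t\in T$, or
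$\nop$.
\end{definition}

All our systems are \emph{sound}: the control state of a process determines the
locks it holds, it holds none initially, and no transition takes a lock that the
process holds or releases one that it does not hold. This can be enforced by
storing the locks in the state, so it only matters for complexity.

A \emph{local run} is a finite or infinite run of one process. A \emph{global
run} is an interleaving of local runs during which no lock is held by two
processes. It is \emph{process-fair} if each process either acts infinitely often
or is, from some point on, never able to act. Thus a finite run is process-fair
when it ends in a deadlock.

\begin{definition}[Regular verification]
A \emph{regular objective} consists of a deterministic finite automaton
$\mathcal{B}_p$ over $\Sigma_p\cup\{\square\}$ for each $p$, and a boolean formula
$\varphi$ over variables $\mathrm{inf}_{p,s}$. A global run makes
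$\mathrm{inf}_{p,s}$ true if $\mathcal{B}_p$ visits state $s$ infinitely often on
the local run of $p$, extended with $\square^\omega$ if it is finite. The
\emph{regular verification problem} asks whether a given LSS has a process-fair
run satisfying a given regular objective.
\end{definition}

A \emph{lock word} is a nonempty finite or infinite sequence of sets of locks in
which consecutive letters differ by at most one lock. Positions start at $0$, and
$\alpha[i,j]$ is the factor $\alpha_i\cdots\alpha_j$. For an infinite $\alpha$,
let $\Inf(\alpha)$ be the set of letters that occur infinitely often, and
$\Owns(\alpha)$ their intersection. The \emph{trace} of a local run lists the
locks held initially and after each action. If the run is finite we repeat the
last letter forever, so traces are always infinite.

\begin{definition}[Chains]
A \emph{section} of a lock $t$ in a lock word is a maximal interval of positions
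whose letters contain $t$. A \emph{chain} of length $c$ is a sequence of sections
$I_1,\dots,I_c$ in which each $I_{j+1}$ meets $I_j$, starts strictly later than
$I_j$ and ends strictly later (possibly at infinity). A process is
\emph{chain-bounded} if the chains in its traces have bounded length.
\end{definition}

This is a version of the condition of~\cite{Kah09}. A process is \emph{nested} if
it always releases the most recently acquired of the locks it holds. Its traces
then have no chain of length two.

\begin{definition}[Architecture]
An \emph{architecture} is a tuple $\arch=(\Proc,T,(T_p)_p,R,U)$ with
$T_p\subseteq T$ and $R,U\subseteq\Proc$. Processes of $R$ are called
\emph{recursive} and those of $U$ \emph{unrestricted}. An LSS is \emph{over}
$\arch$ if each process $p$ uses only locks of $T_p$, is finite-state unless
$p\in R$, and is chain-bounded unless $p\in U$.
\end{definition}

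Chain-boundedness is a promise on the input. Our algorithm does not need to know
the bound.

\begin{definition}[Cluster]
The \emph{boundary} $\partial X$ of a set $X\subseteq U$ is the union of the sets
$T_p\cap T_q$ for $p\in X$ and $q\in U\setminus X$. Two processes of $U$ are
\emph{linked} if $|\partial X|\geq 3$ for every $X\subseteq U$ that contains one
and not the other. This is an equivalence relation on $U$, whose classes are the
\emph{clusters}.
\end{definition}

A \emph{path} from $p$ to $q$ is a sequence
$p=r_0,t_0,r_1,t_1,\dots,t_\ell,r_{\ell+1}=q$ of distinct unrestricted processes
and distinct locks with $t_j\in T_{r_j}\cap T_{r_{j+1}}$. By Menger's theorem,
two distinct processes are linked if and only if they are joined by three
pairwise lock-disjoint paths.

\paragraph{Facts about languages}
An $\omega$-context-free language is one accepted by a B\"uchi pushdown
automaton. These languages are effectively closed under intersection with
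$\omega$-regular languages. Each can be effectively written as a finite union of
languages $PQ^\omega$, where $P,Q$ are context-free and
$\varepsilon\notin Q$~\cite{CG77}. In particular we can test emptiness, and find
an ultimately periodic word in a nonempty language. The image of a context-free
language under a finite transducer is context-free, and the letter counts of the
words of a context-free language form an effectively semilinear
set~\cite{Par66}.

\section{Comparing local runs}\label{sec:compare}

\subsection{Schedules}

We first restate the problem in terms of lock words alone.

\begin{definition}[Schedule]
A \emph{schedule} of a finite family of infinite lock words, called its
\emph{members}, is an infinite sequence of steps. Every member starts at its
first position. A step advances at most one member by one position, and every
member is advanced infinitely often. At each time $0,1,2,\dots$ a member
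\emph{holds} its current letter, and these letters must be pairwise disjoint.
\end{definition}

The \emph{view} of a member lists what it holds at each time. It is a
\emph{stuttering} of that member, meaning that each letter is repeated a finite
positive number of times. Stuttering the members does not affect the existence of
a schedule. For a schedule $\sigma$ and a set $B$ of locks, the lock word
$\sigma\on B$ lists at each time the locks of $B$ held by some member.

\begin{lemma}\label{lem:lang}
From an LSS and a regular objective one can compute finitely many tuples
$(L_p)_{p\in\Proc}$, where $L_p$ is a set of traces of $p$, with the following
property. The instance is positive if and only if, for one of the tuples, some
words $\alpha_p\in L_p$ have a schedule. Each $L_p$ is $\omega$-context-free, and
$\omega$-regular if $p$ is finite-state. B\"uchi automata for a tuple are computed
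in polynomial time from a guess of polynomial size.
\end{lemma}

\begin{proof}
Local runs $w_p$ can be interleaved into a global run exactly when their traces
$\alpha_p$ have a schedule: we only have to add or delete idle steps and steps
that pad finite runs. A lock is free whenever it changes hands. So the locks that
are eventually never free in such a run are those of
$O=\bigcup_p\Owns(\alpha_p)$. The run is thus process-fair if and only if every
finite $w_p$ ends in a configuration whose transitions all take a lock of $O$.

Guess the sets $\Owns(\alpha_p)$ and a valuation satisfying $\varphi$. Let $L_p$
contain the traces of the local runs that agree with these guesses and, if
finite, end as above. It is recognised by the product of $p$ and $\mathcal{B}_p$,
with padding moves added, under polynomially many conditions of the form
``eventually always'' and ``infinitely often''. These translate into a B\"uchi
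condition with a polynomial blow-up.\qed
\end{proof}

The next definition says that one word can be played in place of another without
ever holding an additional lock.

\begin{definition}[Domination]
Let $\alpha,\beta$ be lock words, both finite or both infinite. A \emph{coupling
of $\beta$ below $\alpha$} is a sequence of pairs of positions $(i,j)$ with
$\beta_j\subseteq\alpha_i$. It starts at $(0,0)$, increases one coordinate by one
at each step, and reaches every position of both words. We write
$\beta\dom\alpha$ if there is such a coupling and, for finite words, $\alpha$ and
$\beta$ also have the same first letter and the same last letter.
\end{definition}

The relation $\dom$ is insensitive to stuttering. It is compatible with finite
and infinite concatenations of finite words. Indeed, at a junction both words
pass from the same letter $A$ to the same letter $A'$. We advance the upper word
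first if $A\subseteq A'$, and the lower word first otherwise. In particular
$\dom$ is reflexive. It is also transitive, since two couplings can be
synchronised on the steps of the middle word. Two words are \emph{equivalent} if
each is below the other.

\begin{lemma}[Substitution]\label{lem:subst}
Let $\sigma,\sigma'$ be schedules and $s$ a member of $\sigma$. Let $B$ contain
every lock that is used both in $\sigma'$ and by a member of $\sigma$ other than
$s$. Given a coupling of $\sigma'\on B$ below the view of $s$, interleave the
steps of $\sigma$ and $\sigma'$ as the coupling prescribes, and forget $s$. The
result is a schedule.
\end{lemma}

\begin{proof}
A conflict between the two sides would concern a lock of $B$ held in $\sigma'$.
At that moment $s$ holds this lock in $\sigma$, so no other member of $\sigma$
does.\qed
\end{proof}

In particular, if a family has a schedule, it still has one after a member
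$\alpha$ is replaced by any $\beta\dom\alpha$.

\subsection{Words over two locks}

Here all words use at most two locks $a$ and $b$. We write the letters as $\es$,
$a$, $b$ and $ab$, and use dots for concatenation. A word is a walk on the square
$\es,a,ab,b$, possibly with pauses.

\begin{lemma}[Signatures]\label{lem:sig}
For some $d$, there is a map $\sig$ from finite lock words over $\{a,b\}$ to
$\mathbb{N}^d$ such that words with the same signature are equivalent. It is
invariant under stuttering, and is computed by a nondeterministic finite
automaton with $d$ counters that are only incremented.
\end{lemma}

\begin{proof}
Call a word \emph{flat} if it avoids $ab$ or avoids $\es$. Its \emph{shape}
consists of its first letter, its last letter, its set of letters, its first
singleton letter if any, and the number of times a singleton letter differs from
the previous singleton letter.

We show that flat words of the same shape are equivalent. If $A,A'$ are adjacent
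letters then $AA'AA'$ and $AA'$ are equivalent: the short word waits at the
smaller letter when it is below, and at the larger one when it is above. So the
rules $AA\to A$ and $AA'AA'\to AA'$ preserve equivalence, and they also preserve
the shape. An irreducible flat word alternates between singletons and a fixed
letter $C\in\{\es,ab\}$. If it has a factor $sCs$ with $s$ a singleton, then this
factor is the whole word. Otherwise its singletons alternate between $a$ and $b$.
Hence an irreducible flat word is determined by its shape.

The signature of a word without $ab$ is its shape. Any other word is $xyz$, where
$y$ runs from the first $ab$ to the last, and $x,z$ are flat or empty. Its
signature consists of the shapes of $x$ and $z$, and either the shape of $y$, if
$y$ is flat, or the fact that $y$ contains $\es$. All words $y$ of the second kind
are equivalent. The lower word advances to $\es$ while the upper word is at its
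first letter, and finishes when the upper word is at its last letter. We conclude
by compatibility with concatenation.

A signature thus consists of three counts and finite data, which we also encode
by numbers. An automaton computes it by guessing the last $ab$.\qed
\end{proof}

For an infinite word $\alpha$, the set $S=\Inf(\alpha)$ is connected in the
square. So it has a greatest element unless $S=\{\es,a,b\}$. The \emph{anchor} of
$S$ is its greatest element, or $\es$ in the exceptional case. The next lemma
lets us bring two words to prescribed places without comparing their speeds.

\begin{lemma}[Realignment]\label{lem:gap}
Let $\alpha,\beta$ be infinite words with $\Inf(\alpha)=\Inf(\beta)=S$ that start
with the anchor of $S$ and use only letters of $S$. Let $I$ and $J$ be infinite
sets of positions at which $\alpha$ and $\beta$ respectively carry the anchor.
Then $\beta[0,j]\dom\alpha[0,i]$ for some positive $i\in I$ and $j\in J$.
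Consequently $\beta\dom\alpha$.
\end{lemma}

\begin{proof}
Suppose the anchor is the greatest element $M$ of $S$, and fix a positive
$i\in I$. While $\alpha$ is at $M$, we may advance $\beta$ freely. Each maximal
factor of $\alpha[0,i]$ that avoids $M$ also avoids $ab$, so it has a least
letter. Before $\alpha$ enters this factor, advance $\beta$ to an occurrence of
that letter, and leave it there until $\alpha$ is back at $M$. When $\alpha$
reaches $i$, advance $\beta$ to a later position in $J$.

Suppose now that $S=\{\es,a,b\}$, and fix a positive $j\in J$. While $\beta$ is at
$\es$, we may advance $\alpha$ freely. Each maximal factor of $\beta[0,j]$ that
avoids $\es$ repeats one singleton. Before $\beta$ enters it, advance $\alpha$ to
that singleton, and leave it there until $\beta$ is back at $\es$. When $\beta$
reaches $j$, advance $\alpha$ to a later position in $I$.

Iterating the first claim gives $\beta\dom\alpha$.\qed
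\end{proof}

\section{Bounded lock chains}\label{sec:chains}

In this section we replace all chain-bounded processes by a single ultimately
periodic word. We use the fact that a chain in a factor of a word extends to a
chain of the same length in the word.

\begin{lemma}\label{lem:cover}
Let $\gamma$ be a finite lock word with no chain longer than $c$, whose letters
all strictly contain a set $G$. Then $\gamma$ can be cut into at most $c$
factors, each of which has some lock outside $G$ in all of its letters.
\end{lemma}

\begin{proof}
Consider only the sections of locks outside $G$. Let $I_1$ be a section that
contains position $0$ and ends as late as possible. Suppose $I_j$ ends at a
position $e$ other than the last. Then $\gamma_{e+1}$ is a subset of $\gamma_e$
that still has a lock outside $G$, so some section contains $e$ and $e+1$. Let
$I_{j+1}$ be a section that contains $e$ and ends as late as possible. It ends
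later than $I_j$. It also starts later, as otherwise it would contain $I_j$ and
contradict its choice. The $I_j$ therefore form a chain, and we cut $\gamma$ at
their ends.\qed
\end{proof}

Recall that a preorder is a \emph{well-quasi-order} (wqo) if in every infinite
sequence some element is below a later one. Finite unions and finite products of
wqos are wqos. So are finite sequences over a wqo, ordered by
embedding~\cite{Hig52}.

\begin{lemma}\label{lem:wqo}
For every $c$, the relation $\dom$ is a wqo on the finite lock words over $T$
with no chain longer than $c$.
\end{lemma}

\begin{proof}
Let $W_G$ be the set of those words whose letters all contain $G$. We prove that
$W_G$ is a wqo by downward induction on $G$. Call a word of $W_G$ \emph{high} if
$G$ is not one of its letters. There are no high words if $G=T$. By
Lemma~\ref{lem:cover}, a high word is a concatenation of at most $c$ words from
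the sets $W_{G\cup\{t\}}$ with $t\notin G$. So high words form a wqo.

Up to stuttering, any other word of $W_G$ is $x\,G\,y_1\,G\cdots y_k\,G\,z$, where
the $y_i$ are high and $x,z$ are high or empty. Consider a second such word, with
factors $x',y'_i,z'$. Suppose that $x\dom x'$ and $z\dom z'$ (the empty word being
comparable only to itself), and that $(y_i)$ embeds into $(y'_i)$. Then the first
word is below the second, since it can wait at $G$ during the unmatched $y'_i$.
Hence these words form a wqo too.\qed
\end{proof}

A \emph{lasso} is a lock word $xy^\omega$ with $x,y$ finite and nonempty. It is
\emph{grounded} if the first letter of $y$ is contained in every letter of $y$.

\begin{lemma}\label{lem:basis}
Let $L$ be an $\omega$-context-free set of lock words whose chains have bounded
length. One can compute a finite set $E\subseteq L$ of grounded lassos such that
every $\alpha\in L$ satisfies $\beta\dom\alpha$ for some $\beta\in E$.
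\end{lemma}

\begin{proof}
We saturate, as is usual for bases of upward-closed sets~\cite{VJ85}. The words
above a given lasso form an $\omega$-regular language: an automaton guesses the
coupling and checks that the lasso advances infinitely often. Start with $E=\es$.
The words of $L$ that are above no element of $E$ form an $\omega$-context-free
language. As long as it is nonempty, find a lasso in it and add it to $E$.

Suppose this produces an infinite sequence of lassos $x_iy_i^\omega$. By
Lemma~\ref{lem:wqo} there are $i<j$ with $x_i\dom x_j$ and $y_i\dom y_j$. Then
$x_iy_i^\omega\dom x_jy_j^\omega$, contrary to the choice of the latter. So the
procedure stops.

It remains to write each lasso $xy^\omega\in L$ in grounded form. Let $G$ be the
intersection of the letters of $y$, and $c\geq1$ a bound on chains. If $G$ were
not a letter of $y$, Lemma~\ref{lem:cover} would give a factor of $y^c$ of length
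at least $|y|$ whose letters share a lock outside $G$. This contradicts the
definition of $G$. So we can rotate the period to make it start with $G$.\qed
\end{proof}

Let $\beta_1,\dots,\beta_r$ be grounded lassos, whose periods start with
$G_1,\dots,G_r$. Consider the schedules of the following form. First the words
advance, in some order and without idle steps, until each has reached the start
of its period. Then $\beta_1,\dots,\beta_r,\beta_1,\dots$ go in turn once around
their periods while the others wait. The sequence of sets of locks held in such a
schedule is called an \emph{observer} of $\beta_1,\dots,\beta_r$. There are
finitely many observers, possibly none. Each is a grounded lasso whose length is
linear in the total length of the $\beta_i$. If $r=0$, the only observer is
$\es^\omega$.

\begin{lemma}\label{lem:observer}
A family $\mathcal{F}$ of infinite lock words has a schedule together with
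$\beta_1,\dots,\beta_r$ if and only if it has one together with one of their
observers.
\end{lemma}

\begin{proof}
The right-to-left implication is clear. For the converse, note that $\beta_i$ can
skip one of its turns around its period by waiting at $G_i$. It then holds no
additional lock, and it still reads the same word if infinitely many turns
remain. We keep an infinite sequence of turns that are disjoint in time, begin
after all $\beta_i$ have reached their periods, and belong cyclically to
$\beta_1,\dots,\beta_r$. We skip all other turns.\qed
\end{proof}

\section{Regular objectives}\label{sec:main}

\begin{theorem}\label{thm:main}
The regular verification problem for LSS over an architecture $\arch$ is
decidable if and only if no cluster of $\arch$ contains two recursive processes.
A single algorithm works for all architectures that satisfy this condition.
\end{theorem}

In the lower bound the processes outside $U$ have no transitions. So the theorem
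also holds if we require them to be nested.

\subsection{Undecidability for two linked recursive processes}

Let $p\neq q$ be linked, and fix three lock-disjoint paths between them, indexed
by $\mathbb{Z}/3\mathbb{Z}$. We first make each path behave like one lock.

On a path $p,t_0,r_1,\dots,r_\ell,t_\ell,q$, process $r_j$ runs a finite automaton
called a \emph{relay}. It \emph{starts} by taking $t_j$. It then repeatedly
\emph{flips}: it takes whichever of $t_{j-1},t_j$ it lacks, and releases the
other. A process on several paths runs the asynchronous product of its relays,
which use disjoint locks. A process on no path has no transitions.

We say that $p$ holds the path when it holds $t_0$, and that $q$ does when it
holds $t_\ell$. They use no other locks. Once the relays of a path have started
they always occupy at least $\ell$ of its $\ell+1$ locks, so $p$ and $q$ cannot
both hold it. Conversely, suppose that neither holds it and that each relay has
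one lock. Then one lock of the path is free, and flips move the free place to
either end. So either process can take the path.

Next we encode letters as movements. Define sets of paths by
\[
H(2j)=\{j\},\qquad H(2j+1)=\{j,j+1\}\qquad\text{(indices modulo $3$)}.
\]
At \emph{level} $x\in\mathbb{N}$, process $p$ holds the paths in $H(x)$. At level
$y\in\mathbb{N}$, process $q$ holds the paths \emph{not} in $H(y)$. Each of them
first takes the paths of level $0$, and has \emph{started} once it has them. It
then moves between consecutive levels by single lock operations. It \emph{emits}
a letter $h\in\{1,2,3\}$ by climbing from level $0$ to level $6h$, its
\emph{peak}, and going back down to $0$.

\begin{lemma}\label{lem:gear}
Suppose that $p$ and $q$ may emit any sequence of letters.
\begin{enumerate}
\item For every finite or infinite word $z$, there is a global run in which all
relays start and both $p$ and $q$ emit $z$. If $z$ is infinite, every relay flips
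infinitely often in this run.
\item If all relays start in a global run, and $p$ and $q$ emit infinite words,
then these words have a common infinite suffix.
\item Suppose that in a finite global run all relays start before $p$ and $q$ do,
and that $p$ and $q$ end at level $0$. Then one of the two emitted words is a
suffix of the other.
\end{enumerate}
\end{lemma}

\begin{proof}
For item~1, start the relays, then $p$ and $q$, and let them follow the same
levels. From a common even level $q$ moves first, and from a common odd level $p$
does. The first move releases the path that the second move takes, and the relays
flip in between. During an emission each path is held by both processes in turn,
so all relays flip.

For items~2 and~3, consider the run from the time when everything has started.
The levels $x$ of $p$ and $y$ of $q$ satisfy $H(x)\subseteq H(y)$, so $x-y$ is
$-1$, $0$ or $1$ modulo $6$. A step changes $x-y$ by at most one. Hence there is a
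fixed integer $k$ with $|x-y-6k|\leq1$ throughout. At some time $x=0$, which gives
$k\leq0$, and at some time $y=0$, which gives $k\geq0$. So $|x-y|\leq1$
throughout.

Consider an interval in this part of the run during which one process emits $h$.
The other is at level at most $1$ at both ends, and its highest level is within
$1$ of $6h$. So it passes a peak. It cannot pass two, for it would visit level $0$
between them, and the first process would go from level at least $5$ to level at
most $1$ and back. Thus it passes exactly one peak, of height $6h$. It passes none
while the first process is at level $0$. In item~2, the sequences of peaks
therefore agree from some time on. In item~3, they agree from the time when the
later of $p$ and $q$ starts.\qed
\end{proof}

\begin{proposition}\label{prop:undec}
If a cluster of $\arch$ contains two recursive processes, then the regular
verification problem over $\arch$ is undecidable.
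\end{proposition}

\begin{proof}
Let $p,q$ be these processes. We reduce from the problem of whether two
context-free languages $C_p,C_q\subseteq\{1,2\}^*$ intersect. Process $p$
simulates a pushdown automaton for $C_p$ and emits the letters that it reads.
When the automaton accepts, $p$ may clear its stack, emit $3$ and begin again.
Internal moves and choices are distinct $\nop$ actions. Process $q$ does the same
with $C_q$. The objective says that all relays start, and that $p$ and $q$ both
emit $3$ infinitely often.

If $w\in C_p\cap C_q$, item~1 of Lemma~\ref{lem:gear} with $z=(w3)^\omega$ gives a
run that satisfies the objective. It is process-fair, since each process acts
infinitely often or has no transitions. Conversely, if a run satisfies the
objective, then by item~2 the emitted words have a common factor $3w3$ with
$w\in\{1,2\}^*$. Then $w\in C_p\cap C_q$.\qed
\end{proof}

\subsection{An algorithm for all other architectures}

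By Lemma~\ref{lem:lang}, the next proposition completes the proof of
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:dec}
Suppose that no cluster of $\arch$ contains two recursive processes. For each $p$
let $L_p$ be an $\omega$-context-free set of lock words over $T_p$. Assume that
$L_p$ is given by a finite B\"uchi automaton if $p\notin R$, and has chains of
bounded length if $p\notin U$. Then one can decide whether some words
$\alpha_p\in L_p$ have a schedule.
\end{proposition}

The following example shows why we need the counts contained in signatures.

\begin{example}
Let $p$ and $q$ share only $a$ and $b$. Process $p$ executes
$\get{a}\get{c}\rel{c}$ and then flips $n$ times between $a$ and $b$. Process $q$
executes $\get{d}$, and then takes and at once releases $b,a,b,\dots$, for a total
of $m+1$ locks. Alone, these runs can always be interleaved, by running $q$ first.
Now add a nested process that executes $\get{c}\get{d}\rel{d}$. It forces $p$ to
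take $a$ before $q$ begins. The three runs can then be interleaved if and only if
$m\leq n$.
\end{example}

By Lemmas~\ref{lem:subst}, \ref{lem:basis} and~\ref{lem:observer}, we may replace
all processes outside $U$ by one of finitely many computable observers. Fix one,
\[
o=u_1\cdots u_m\,(v_1\cdots v_n)^\omega,\qquad\text{with $v_1\subseteq v_i$ for all $i$.}
\]
We must decide whether some words $\alpha_p\in L_p$, for $p\in U$, have a schedule
together with $o$. This is trivial if $U$ is empty, so we assume that it is not.

\begin{lemma}\label{lem:tree}
The clusters can be arranged in a rooted tree such that, for every cluster $K$,
the union $X_K$ of the clusters in the subtree of $K$ satisfies
$|\partial X_K|\leq2$.
\end{lemma}

\begin{proof}
The map $X\mapsto|\partial X|$ is the cut function of a hypergraph, so it is
symmetric and submodular. The Gomory--Hu theorem holds for such
functions~\cite{GH61,GR95}. It gives a tree on $U$ such that, for each edge $pq$,
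the component of $p$ after deleting this edge minimises $|\partial X|$ among the
sets $X$ that contain $p$ and not $q$. If this minimum is at least $3$, then $p$
and $q$ are linked. Otherwise the edge separates no linked processes. Contract all
edges of the first kind and choose a root.\qed
\end{proof}

We fix such a tree, which can be found by exhaustive search, and write
$B_K=\partial X_K$.

\paragraph{Local schedules}
A \emph{local schedule} of a cluster $K$ has one member $\alpha_p\in L_p$ for each
$p\in K$. For each child $K'$ of $K$ it has one more member, the \emph{stub} of
$K'$, which is an arbitrary infinite lock word over $B_{K'}$. A local schedule
$\sigma$ has a \emph{boundary word} for each tree edge at $K$. For the edge to a
child it is the view of the stub, and for the edge to the parent it is
$\sigma\on B_K$.

A schedule $\sigma$ of words $\alpha_p\in L_p$, for $p\in U$, induces local
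schedules $\sigma_K$ with the same times. The stub of $K'$ advances whenever a
process of $X_{K'}$ does, and holds the locks of $B_{K'}$ that these processes
hold. The two ends of a tree edge then have the same boundary word. Indeed, if
$K'$ is a child of $K$, a lock of $B_K$ held by a process of $X_{K'}$ belongs to
$B_{K'}$. So $\sigma_K\on B_K$ lists exactly the locks of $B_K$ held in $X_K$.

We encode a local schedule as an infinite word. Its letter at each time tells
which member has just advanced and what every member holds. The set $M_K$ of
these words is effectively $\omega$-context-free, by a product construction. This
is the only place where we use that $K$ has at most one recursive process.

\paragraph{Markings}
We account for the observer by marking the times at which it moves. In a schedule
of processes and stubs, say that a time interval \emph{avoids} a set of locks if
no process holds any of them during the interval. Stubs are ignored here.

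\begin{definition}[Marking]
A \emph{stem} is a sequence of times $0=\tau_0\leq\dots\leq\tau_m$ such that each
$[\tau_{i-1},\tau_i]$ avoids $u_i$ and $[\tau_m,\infty)$ avoids $v_1$. A
\emph{window} is a sequence of times $\theta_0\leq\dots\leq\theta_n$, with
$\theta_0\geq\tau_m$, such that each $[\theta_{i-1},\theta_i]$ avoids $v_i$. A
\emph{marking} consists of a stem and an infinite sequence of windows, each ending
strictly before the next begins.
\end{definition}

Words $(\alpha_p)_{p\in U}$ have a schedule together with $o$ if and only if they
have a marked schedule. From left to right, we make the steps of $o$ idle, mark
their times, and keep a disjoint infinite sequence of windows. From right to
left, we insert the steps of $o$ at the times $\tau_1,\dots,\tau_m$ and
$\theta_1,\dots,\theta_n$. Between windows, $o$ waits at $v_1$.

\begin{definition}[Profile]
Let $\alpha$ be a word over two locks, indexed by the times of a marked schedule,
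and let $S=\Inf(\alpha)$. We say that $\alpha$ \emph{has profile} $\pi$ if there
are a time $\rho\geq\tau_m$ and, for each window $\theta$ of the marking, times
$\theta^-\leq\theta_0$ and $\theta^+\geq\theta_n$, such that:
\begin{itemize}
\item $\alpha$ carries the anchor of $S$ at $\rho$ and at all times $\theta^-$ and
$\theta^+$;
\item only letters of $S$ occur from $\rho$ on, and the times $\theta^-$ tend to
infinity;
\item for every window $\theta$ of the marking, $\pi$ is the tuple formed by $S$
and the signatures of the factors of $\alpha$ between consecutive terms of
$(\tau_0,\dots,\tau_m,\rho)$ and of $(\theta^-,\theta_0,\dots,\theta_n,\theta^+)$,
both ends included.
\end{itemize}
\end{definition}

We regard a profile as a vector of natural numbers of fixed dimension. Having a
profile requires all windows to look alike, but says nothing about the distance
between them. It is preserved by stuttering, and by keeping only an infinite
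subsequence of the windows.

\begin{lemma}[Gluing]\label{lem:glue}
Suppose that every tree edge is given a profile, and that every cluster has a
marked local schedule whose boundary words have these profiles. Then some words
$\alpha_p\in L_p$, for $p\in U$, have a marked schedule.
\end{lemma}

\begin{proof}
We start with the local schedule of the root and replace stubs one at a time,
going down the tree. We maintain a marked schedule $\sigma$ in which the view of
every stub has the profile of its edge.

Let $\alpha$ be the view of the stub of some cluster $K$. Let $\sigma'$ be the
marked local schedule of $K$, whose times we write with primes, and let
$\beta=\sigma'\on B_K$. The words $\alpha$ and $\beta$ have the same profile. We
build a coupling of $\beta$ below $\alpha$.

By Lemma~\ref{lem:sig}, we can go through all pairs $(\tau_i,\tau'_i)$ and reach
$(\rho,\rho')$. Both words are now at the anchor and will use only recurring
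letters. By Lemma~\ref{lem:gap}, we can continue to a pair $(\theta^-,\theta'^-)$,
strictly later in both coordinates, for some windows $\theta$ of $\sigma$ and
$\theta'$ of $\sigma'$. By Lemma~\ref{lem:sig}, we can then go through all pairs
$(\theta_i,\theta'_i)$ and reach $(\theta^+,\theta'^+)$. Both words are at the
anchor again, and we repeat the last two moves forever.

The members of $\sigma'$ use only locks of processes in $X_K$. The members of
$\sigma$ other than the stub of $K$ use only locks of processes in
$U\setminus X_K$. So Lemma~\ref{lem:subst} applies with $B=B_K$, and replaces the
stub by the members of $\sigma'$.

The times at which the coupling visits the pairs $(\tau_i,\tau'_i)$ and
$(\theta_i,\theta'_i)$ form a marking of the new schedule, because both sides
avoid the required locks between these times. The view of each remaining or new
stub has been stuttered, and some windows have been dropped. It therefore keeps
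its profile. When no stub is left, we have the desired schedule.\qed
\end{proof}

\paragraph{Periodic solutions}
In an arbitrary solution the windows need not look alike, and the stacks of
different clusters need not allow a loop at the same time. We therefore let each
cluster choose its own loop around one common window.

Write each $M_K$ as a finite union of languages $PQ^\omega$. Consider the local
schedules $xy^\omega$ with $x\in PQ^*$ and $y\in Q^+$ for one of these languages.
Mark them with a stem inside $x$, a window inside the first copy of $y$, and the
translates of this window in the other copies. Let $Z_K$ be the set of tuples of
profiles, one for each edge at $K$, that their boundary words have when the times
$\rho$ are chosen in $x$ and the times $\theta^\pm$ in the same copy of $y$ as
$\theta$.

\begin{lemma}\label{lem:semilinear}
Each $Z_K$ is effectively semilinear.
\end{lemma}

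\begin{proof}
The words $x\$y$ as above form a context-free language. A finite transducer
guesses the stem, the first window, and the times $\rho$ and $\theta^\pm$ for each
edge. The boundary words can be read letter by letter, and the set $S$ of such a
word is the set of its letters along $y$. So all conditions on the guessed times
are regular. The transducer runs the automaton of Lemma~\ref{lem:sig} on each of
the finitely many factors, and outputs the $i$th letter of its output alphabet
once for each unit of the $i$th coordinate of the tuple. Then $Z_K$ is the set of
letter counts of a context-free language.\qed
\end{proof}

\begin{lemma}\label{lem:periodic}
Suppose that some words $\alpha_p\in L_p$, for $p\in U$, have a marked schedule.
Then one can give a profile to each tree edge so that, for every cluster $K$, the
tuple of profiles at $K$ belongs to $Z_K$.
\end{lemma}

\begin{proof}
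Let $\sigma_K$ be the induced local schedules, which inherit the marking. For an
edge $e$, let $\gamma_e$ be the boundary word common to its two ends, and let
$S_e=\Inf(\gamma_e)$. Factor each $\sigma_K$ according to one of the languages
$PQ^\omega$. We make the following choices in order.
\begin{enumerate}
\item For each $e$, choose $\rho_e\geq\tau_m$ at which $\gamma_e$ carries the
anchor, and from which it uses only letters of $S_e$.
\item For each $K$, choose a prefix $x_K\in PQ^*$ of the factorisation that
contains $\tau_m$ and all $\rho_e$.
\item For each $e$, choose a time $\theta_e^-$, beyond all the $x_K$, at which
$\gamma_e$ carries the anchor.
\item Choose one window $\theta$ beyond all the $x_K$ and all the $\theta_e^-$.
\item For each $e$, choose a time $\theta_e^+\geq\theta_n$ at which $\gamma_e$
carries the anchor.
\item For each $K$, let $y_K\in Q^+$ consist of enough of the factors after $x_K$
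to contain $\theta_n$, all $\theta_e^+$, and an occurrence in $\gamma_e$ of each
letter of each $S_e$.
\end{enumerate}
The word $x_Ky_K^\omega$ belongs to $M_K$. The stem, $\theta$ and the translates
of $\theta$ form a marking of it. In particular $[\tau_m,\infty)$ still avoids
$v_1$, since we only repeat letters that came after $\tau_m$. For an edge $e$ at
$K$, the new boundary word has $S_e$ as its set of recurring letters and agrees
with $\gamma_e$ up to time $\theta_e^+$. So it has the profile that is read on
$\gamma_e$ from the stem, $\rho_e$, $\theta$ and $\theta_e^\pm$. This profile is
the same at both ends of $e$.\qed
\end{proof}

We can now prove Proposition~\ref{prop:dec}. By Lemmas~\ref{lem:glue}
and~\ref{lem:periodic}, there is a solution for the observer $o$ if and only if
there are vectors $\pi_e$ with $(\pi_e)_{e\text{ at }K}\in Z_K$ for all $K$. By
Lemma~\ref{lem:semilinear}, this is a computable sentence of Presburger
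arithmetic. We decide it for each of the finitely many observers. This ends the
proof of the proposition and of Theorem~\ref{thm:main}.

\subsection{Pairwise reachability}

The \emph{pairwise reachability problem} for processes $p\neq q$ asks whether some
finite global run brings them to two given control states. No fairness is
required.

\begin{corollary}
Pairwise reachability for $p$ and $q$, in systems over $\arch$, is undecidable if
and only if $p,q\in R\cap U$ and $|T_p\cap T_q|\geq3$.
\end{corollary}

\begin{proof}
The other processes hold no lock initially and can only obstruct $p$ and $q$, so
we delete them, as in~\cite{KIG05}. If the condition fails, no cluster of the
remaining architecture has two recursive processes. We then apply
Proposition~\ref{prop:dec} to the traces of the finite runs that end in the given
states.

If the condition holds, three shared locks are three paths without relays. Let
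$p$ emit $3w$ with $w\in C_p$ and enter its target state, and let $q$ do the same
with $3w'$ for $w'\in C_q$. The letter $3$ occurs only at the beginning, so one
word is a suffix of the other only if $w=w'$. By items~1 and~3 of
Lemma~\ref{lem:gear}, the targets are reachable if and only if
$C_p\cap C_q\neq\es$.\qed
\end{proof}

\section{Small clusters}\label{sec:small}

Throughout this section $U=\Proc$, so there is no observer, and all infinite lock
words to be scheduled start with $\es$. Finitely many summaries per boundary then
suffice.

\subsection{Patterns for clusters}

The \emph{pattern} of an infinite word $\alpha$ over two locks that starts with
$\es$ consists of $\Inf(\alpha)$ and, if $\es\notin\Inf(\alpha)$, of a bit telling
whether $ab$ occurs after the last $\es$. These are the patterns of~\cite{Mas22},
expressed on traces. The next lemma allows us to use them against arbitrary
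processes.

\begin{lemma}\label{lem:pattern}
If $\alpha$ and $\beta$ have the same pattern, then $\beta'\dom\alpha$ for some
suffix $\beta'$ of $\beta$ that starts with $\es$.
\end{lemma}

\begin{proof}
Let $S=\Inf(\alpha)$. If $\es\in S$, choose $\beta'$ with all its letters in $S$.
It waits at $\es$ while $\alpha$ advances to an occurrence of the anchor followed
only by letters of $S$. Then $\beta'$ advances to its first anchor, and
Lemma~\ref{lem:gap} applies.

If $\es\notin S$, let $\beta'$ start at the last $\es$. If it has no $ab$, then
$\beta'=\es\cdot s^\omega$ for a singleton $s$, and $\alpha$ ends with $s^\omega$,
so $\beta'\dom\alpha$. Otherwise advance first $\alpha$, then $\beta'$, to an
occurrence of $ab$ followed only by letters of $S$. If $ab\in S$,
Lemma~\ref{lem:gap} applies. If not, both words continue with the same $s^\omega$,
and we advance $\beta'$ first.\qed
\end{proof}

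It follows that, in a family of words starting with $\es$, we may replace such an
$\alpha$ by $\beta$ without losing a schedule. We substitute $\beta'$, and execute
the missing prefix at the very beginning, while no other member holds a lock.

For each set $B$ of at most two locks and each pattern of words over $B$, fix a
lasso over $B$ with this pattern, and call it \emph{canonical}. For
$\Inf=\{\es,a,b\}$ we take $(\es\cdot a\cdot\es\cdot b)^\omega$. For
$\Inf=\{a,b,ab\}$ we take the \emph{switching word}
$\es\cdot(a\cdot ab\cdot b\cdot ab)^\omega$. The \emph{dual} $\kappa^*$ of a
canonical word $\kappa$ starts with $\es$, takes the locks of $B$ one at a time
($a$ first), and then lists the complements in $B$ of the letters of $\kappa$.

\begin{lemma}\label{lem:local}
Words $\alpha_p$ over $T_p$ that start with $\es$ have a schedule if and only if
there are canonical words $\kappa_K$ over $B_K$, for the non-root clusters $K$,
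with the following property. For every cluster $K$, there is a schedule of the
$\alpha_p$ with $p\in K$, the $\kappa_{K'}$ for the children $K'$ of $K$, and
$\kappa_K^*$ if $K$ is not the root.
\end{lemma}

\begin{proof}
Given a schedule, consider the induced local schedules $\sigma_K$, and let
$\kappa_K$ have the pattern of $\sigma_K\on B_K$. By Lemma~\ref{lem:pattern}, a
suffix of $\sigma_K\on B_K$ that starts with $\es$ is below $\kappa_K$. We can thus
add $\kappa_K^*$ to $\sigma_K$. It waits until this suffix begins, takes the locks
of $B_K$, and then follows the coupling. Next we replace the stub of each child
$K'$ by $\kappa_{K'}$, which has the same pattern.

Conversely, we merge the given schedules from the root downwards. Let $\sigma$ be
the current schedule, with a member $\kappa_K$, and let $\sigma'$ be the schedule
for $K$. Cut $\sigma'$ when $\kappa_K^*$ begins to list the complements, and
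forget $\kappa_K^*$. We execute the part before the cut first, while the members
of $\sigma$ hold nothing. After the cut, the locks of $B_K$ held in $\sigma'$ lie
in the letter of $\kappa_K$ whose complement $\kappa_K^*$ was holding. This is a
coupling below $\kappa_K$, so Lemma~\ref{lem:subst} applies with $B=B_K$.\qed
\end{proof}

Say that an architecture \emph{admits patterns} if, for each $p$, the infinite
lock words over $T_p$ that start with $\es$ can be split into finitely many
classes, in such a way that the existence of a schedule depends only on the
classes of the words.

\begin{theorem}
An architecture with $U=\Proc$ admits patterns if and only if all its clusters are
singletons.
\end{theorem}

\begin{proof}
If the clusters are singletons, classify $\alpha_p$ by the set of choices of
canonical words, on the edges at $\{p\}$, for which the condition of
Lemma~\ref{lem:local} holds at $\{p\}$.

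Now suppose that $p\neq q$ are linked and that the architecture admits patterns.
For each $n$, take the traces of the run given by item~1 of Lemma~\ref{lem:gear}
for $z_n=(1^n3)^\omega$. For some $n\neq n'$ the traces of $p$ are in the same
class. Exchanging them gives a global run in which all relays start, $p$ emits
$z_n$ and $q$ emits $z_{n'}$. This contradicts item~2.\qed
\end{proof}

\subsection{An \NP\ algorithm for clusters of bounded size}

A cluster may have many children, so we cannot afford the product of all the
words in Lemma~\ref{lem:local}. Grounded words can be merged into an observer.
For switching words we adapt the forest argument of~\cite[Proposition~1]{Mas22}.

\begin{lemma}\label{lem:forest}
Let $\Gamma$ be a loopless multigraph without isolated vertices, whose vertices
are locks. Take a switching word over $\{a,b\}$ for each edge $\{a,b\}$. These
words have a schedule together with a family $\mathcal{F}$ if and only if $\Gamma$
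is a forest and $\mathcal{F}$ has a schedule with the following property. For each
component of $\Gamma$, eventually at most one of its locks is held at any time,
and infinitely often none is.
\end{lemma}

\begin{proof}
Take a schedule of all the words, and a component with $v$ vertices and
$e\geq v-1$ edges. Its switching words eventually always hold at least $e$ locks,
and infinitely often at least $e+1$. So $e=v-1$ and the component is a tree.
Forgetting the switching words gives the required schedule of $\mathcal{F}$.

Conversely, we insert the switching words of each tree into such a schedule. Wait
for a time when $\mathcal{F}$ holds no lock of the tree and will never again hold
two. Root the tree and treat its edges from the leaves upwards. Both ends of the
current edge are free, and we advance its word until it holds only the end
farther from the root. Exactly one lock of the tree is then free.

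From then on, whenever $\mathcal{F}$ holds no lock of the tree, flips along a path
can move the free place to any vertex. We do this before each acquisition of a
lock of the tree by $\mathcal{F}$. At infinitely many times when $\mathcal{F}$
holds none, we also move the free place around the whole tree. All switching
words then advance infinitely often.\qed
\end{proof}

\begin{theorem}
Fix $k\geq1$. Consider sound LSS, given together with an architecture with
$U=\Proc$ in which every cluster has at most $k$ processes and at most one
recursive process. The regular verification problem for these systems is
\NP-complete.
\end{theorem}

\begin{proof}
We compute the clusters by maximum flow. We guess a tree as in
Lemma~\ref{lem:tree} and check its boundaries. We also guess a tuple $(L_p)$ from
Lemma~\ref{lem:lang} and the canonical words $\kappa_K$. It remains to check,
separately for each cluster $K$, that the condition of Lemma~\ref{lem:local} holds
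for some words $\alpha_p\in L_p$ with $p\in K$.

Canonical words and their duals have constant size. If the recurring letters of
one of them are $\{a,b,ab\}$, then by our choices it is a switching word, up to
stuttering. Otherwise its recurring letters have a least element, and it can be
written as a grounded lasso. By Lemma~\ref{lem:observer} we replace the grounded
words at $K$ by an observer of linear length, which we guess. We then remove the
switching words by Lemma~\ref{lem:forest}, after checking that they form a forest.

What is left is an emptiness test for the product of the observer and at most $k$
automata, of which at most one has a stack. This product has polynomial size and
polynomially many conditions of the form ``eventually always'' and ``infinitely
often''. The test is in polynomial time, as is emptiness of B\"uchi pushdown
automata~\cite{BEM97}.

In a 2LSS we have $|\partial\{p\}|\leq2$ for all $p$, so the clusters are
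singletons. The lower bound thus follows from the \NP-hardness of the problem for
sound finite-state 2LSS~\cite{Mas22}.\qed
\end{proof}

\section{Conclusion}

We have determined the architectures on which lock-sharing systems can be
verified against regular objectives, when each process is finite-state or
recursive, and chain-bounded or unrestricted. The only obstacle is a pair of
unrestricted recursive processes joined by three lock-disjoint paths of
unrestricted processes. When all processes count as unrestricted, the same notion
of cluster characterises the existence of patterns and extends the \NP\ bound for
2LSS.

Several questions remain open. We have no complexity bound for the general
algorithm, whose first step relies on a well-quasi-order. Contextual locking is
not one of the restrictions that our architectures can express, and it would be
interesting to add it.

Finally, we have not classified the simultaneous reachability of states in more
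than two processes, and its frontier is different. Take two unrestricted
recursive processes joined only by three paths, each through its own two-lock
process. Regular verification is undecidable there. Reachability is decidable: by
Lemma~\ref{lem:pattern} the traces of the three middle processes can be exchanged
with canonical words, which are eventually constant and so have bounded chains,
and Proposition~\ref{prop:dec} then applies.

\end{document}
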